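\documentclass[11pt, parskip=half, DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mL}{\mathsf{left}}
\newcommand{\mR}{\mathsf{right}}
\newcommand{\mU}{\mathsf{up}}
\newcommand{\mD}{\mathsf{down}}

\begin{document}
\title{On the Incomparability of \\ Neighborhood Trees and Unfolding Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Message passing neural networks embed a vertex by processing its unfolding tree. Pruning this tree yields the $k$-redundant neighborhood tree, and a theorem of Bause, Moustafa, Langguth, Gansterer and Kriege states that neither tree determines the other. Their proof inspects examples and, in one direction, treats only $k=1$.
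We give a short proof that handles all $k$ at once. We join a vertex to all vertices of a path and close the middle third of the path into a cycle. This leaves the neighborhood tree of the added vertex unchanged, but creates an infinite binary tree of nodes of low degree in its unfolding tree.
The same graphs disprove the conjecture that neighborhood trees are more expressive than the Weisfeiler-Leman algorithm on graph level.
\end{abstract}

\section{Introduction}
A message passing neural network knows no more about a vertex than its \emph{unfolding tree}, the tree of all walks starting there. This tree carries the same information as the color assigned by the Weisfeiler-Leman algorithm ($1$-WL), which is therefore the usual yardstick for expressivity~\cite{Xu}. Since walks revisit vertices, unfolding trees are highly repetitive. Bause et al.~\cite{Bause} replace them by \emph{$k$-redundant neighborhood trees} ($k$-NTs), in which a vertex may reappear at most $k$ levels below its first occurrence, and base their architecture DAG-MLP on these trees.

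Their main theorem~\cite[Theorem~3]{Bause} says that the two kinds of trees are incomparable: (1)~some vertices are separated by $k$-NTs but not by unfolding trees, and (2)~some are separated by unfolding trees but not by $k$-NTs. The proof displays the trees of small graphs. For~(2) it does so for $k=1$, and the example cannot be reused for all $k$, because any fixed pair of vertices with different unfolding trees has different $k$-NTs once $k$ is large. One needs a family of graphs whose $k$-NTs can be compared without being computed.

\paragraph{Our contribution.}
We obtain such a family from one observation: \emph{the $k$-NT of a vertex adjacent to all others has height at most $k+1$, however large the graph is}. It then suffices to modify a long path at places far from its ends. The resulting proof has three short paragraphs and needs no induction, no case distinction on $k$, and no inspection of drawn trees. The isomorphism between the two $k$-NTs is the identity on a set of words. As a supplement, which the proof does not use, we show that the same graphs refute the graph-level conjecture of~\cite[Section~4.4]{Bause}.

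\section{Related Work}
\begin{table}[tb]
\centering
\caption{Values of $k$ covered by the separating examples.}
\label{tab:comparison}
\begin{tabular}{lccc}
\toprule
 & \textbf{Statement (1)} & \textbf{Statement (2)} & \textbf{(2) on graph level} \\
\midrule
Bause et al.~\cite{Bause} & all $k$ & $k=1$ & conjectured not to exist \\
This paper & all $k$ & all $k$ & all $k$ \\
\bottomrule
\end{tabular}
\end{table}

Neighborhood trees were introduced in~\cite{Bause} and, for approximating the graph edit distance, in~\cite{GED}. The only earlier proof of the theorem that we know of is the one in~\cite{Bause}, see Table~\ref{tab:comparison}. For statement~(1) we keep its example, the triangle and the hexagon, and verify it by comparing heights. For statement~(2) our graphs are different. Michel et al.~\cite{Michel} show that trees of shortest paths, which correspond to $k=0$, can fail to separate vertices that $1$-WL separates.

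The ingredients of our construction are known. Exchanging two edges at places that look alike, so that a cycle splits off, is a classical locality argument of finite model theory, see Fagin, Stockmeyer and Vardi~\cite{FSV}. Papp and Wattenhofer~\cite{PW} compare extensions of graph neural networks by joining a vertex to one long cycle or to two shorter ones. These two graphs have the same unfolding trees and thus cannot witness~(2). We use a path, whose ends $1$-WL does notice, but only after many iterations. That $1$-WL is slow on paths is folklore. Krebs and Verbitsky~\cite{KV} give asymptotically tight bounds on the number of iterations by a much more elaborate construction. No result of these works is used below.

\section{Preliminaries}
We fix the notation and describe both kinds of trees as sets of walks.

\paragraph{Graph theory.}
Unless stated otherwise, graphs are finite, simple, undirected and unlabeled. Since we prove the existence of examples, these restrictions only strengthen the results. The \emph{length} of a walk is its number of steps, and $d(v,x)$ is the length of a shortest walk from $v$ to $x$. Graphs have \emph{vertices}, trees have \emph{nodes}, and $\simeq$ denotes isomorphism of rooted unordered trees.

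\paragraph{Unfolding trees and neighborhood trees.}
The nodes of the \emph{unfolding tree} $F^v_\infty$ are the walks starting at $v$. The root is the walk of length $0$, and the children of a walk are its extensions by one step. A node \emph{represents} the last vertex of its walk, and its depth is the length of the walk.

\begin{definition}[$k$-redundant Neighborhood Tree~\cite{Bause}]
Let $k\geq 0$. The \emph{$k$-NT} $T^v_{\infty,k}$ consists of those nodes of $F^v_\infty$ that lie at most $k$ levels deeper than every node representing the same vertex.
\end{definition}

A vertex $x$ is first represented at depth $d(v,x)$. Hence,
\begin{equation}\label{eq:walks}
\text{a walk from $v$ to $x$ belongs to $T^v_{\infty,k}$}
\iff
\text{its length is at most $d(v,x)+k$.}
\end{equation}
The trees $F^v_i$ and $T^v_{i,k}$ are obtained by cutting off $F^v_\infty$ and $T^v_{\infty,k}$ below depth $i$.

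\section{Expressivity of Neighborhood Trees}
We first prove the theorem of Bause et al.\ on node level and then turn to whole graphs.

\subsection{Incomparability on Node Level}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[x=0.7cm, vertex/.style={circle,draw,fill=white,inner sep=0pt,minimum size=11pt,font=\scriptsize}]
\begin{scope}
\node[vertex,fill=red!25] (u) at (5,1.9) {$u$};
\foreach \i in {1,...,9} {\node[vertex] (g\i) at (\i,0) {\i}; \draw[gray] (u) -- (g\i);}
\draw[thick] (g1)--(g2)--(g3)--(g4)--(g5)--(g6)--(g7)--(g8)--(g9);
\node at (1.5,1.6) {$G$};
\end{scope}
\begin{scope}[xshift=7.2cm]
\node[vertex,fill=red!25] (v) at (5,1.9) {$v$};
\foreach \i in {1,...,9} {\node[vertex] (h\i) at (\i,0) {\i}; \draw[gray] (v) -- (h\i);}
\draw[thick] (h1)--(h2)--(h3);
\draw[thick] (h4)--(h5)--(h6);
\draw[thick] (h7)--(h8)--(h9);
\draw[thick] (h4) to[bend right=50] (h6);
\draw[thick] (h3) to[bend right=55] (h7);
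\node at (1.5,1.6) {$H$};
\end{scope}
\end{tikzpicture}
\caption{The graphs $G$ and $H$ for $s=3$.}
\label{fig:graphs}
\end{figure}

\begin{theorem}\label{thm:node}
For every $k\geq 0$, each of the following holds for some vertices $u,v$ of connected graphs:
\begin{enumerate}
\item[(1)] $F^u_\infty\simeq F^v_\infty$ and $T^u_{\infty,k}\not\simeq T^v_{\infty,k}$.
\item[(2)] $F^u_\infty\not\simeq F^v_\infty$ and $T^u_{\infty,k}\simeq T^v_{\infty,k}$.
\end{enumerate}
\end{theorem}

The graphs for (2) are shown in Figure~\ref{fig:graphs}. Fix any $s\geq\max\{k,3\}$. The graph $G$ is the path $1,2,\dots,3s$ together with an \emph{apex} adjacent to all these vertices. The graph $H$ is the path $1,\dots,s,\,2s+1,\dots,3s$ and the cycle $s+1,\dots,2s$, again with an apex adjacent to all these vertices. We read the paths and the cycle from left to right in the order given. In both graphs, a walk with a given start is then a word in the moves $\mL$, $\mR$, $\mU$ (to the apex) and $\mD_x$ (from the apex to $x$).

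\begin{proof}
(1) Take $u$ in a triangle and $v$ in a hexagon. In both unfolding trees every node has two children, so they are isomorphic. By~\eqref{eq:walks}, the height of $T^u_{\infty,k}$ is at most $k+1$. In the hexagon, walks of every odd length $\geq 3$ lead from $v$ to the vertex at distance $3$. Hence, $T^v_{\infty,k}$ contains a walk of length $k+2$ or $k+3$.

(2) Let $u$ and $v$ be the apexes of $G$ and $H$. From a vertex $x\leq s$, exactly $x-1$ consecutive moves to the left are possible in both graphs. From a vertex $x>s$, at least $s\geq k$ are possible in both. Symmetrically, the same holds for the right. So from any $x$, the two graphs allow the same sequences of at most $k$ moves $\mL$ and $\mR$. The moves $\mU$ and $\mD_x$ act alike in both, so from the apex they allow the same words of length at most $k+1$. By~\eqref{eq:walks}, each of the two $k$-NTs consists of exactly these words, except those of length $k+1$ that end in $\mU$. Thus $T^u_{\infty,k}\simeq T^v_{\infty,k}$.

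Now delete from $F^u_\infty$ and $F^v_\infty$ all nodes with more than three children, that is, all nodes representing the apex. Each remaining component is the tree of all $\mL$/$\mR$ walks from some vertex $x$. In $H$, a vertex $x$ on the cycle gives a component in which every node has two children. In $G$ there is no such component, since from every $x$ we can move left to the vertex $1$, where only $\mR$ remains. Thus $F^u_\infty\not\simeq F^v_\infty$.
\end{proof}

\paragraph{Directed graphs.}
The definitions of~\cite{Bause} also admit directed graphs, and then the proof of~(2) is shorter still. Orient $G$ and $H$ so that the unfolding uses only the moves $\mD_x$ and $\mL$. Then $F^u_\infty$ consists of paths of lengths $1,\dots,3s$ glued at the root, while in $F^v_\infty$ the $s$ longest of them are replaced by infinite paths. The $k$-NTs cut all paths at depth $k+1\leq 2s$, which removes the difference.

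\paragraph{Dependence on $k$.}
The graphs in~(2) have to depend on $k$. If $F^u_\infty\not\simeq F^v_\infty$, then $F^u_i\not\simeq F^v_i$ for some finite $i$ by K\H{o}nig's lemma. For $k\geq i$, no walk of length at most $i$ is pruned in~\eqref{eq:walks}, so the $k$-NTs differ as well.

\subsection{Incomparability on Graph Level}
On graph level, one compares the multisets of the trees of all vertices. By the proof of~(1), $k$-NTs separate a hexagon from two disjoint triangles, whereas unfolding trees do not. Bause et al.\ conjectured that the opposite situation cannot occur, so that $k$-NTs would be more expressive on graph level. The graphs above are a counterexample for every $k$.

\begin{theorem}\label{thm:graph}
Let $k\geq 0$ and $s=2k+7$. Then $G$ and $H$ have the same multiset of $k$-NTs, but different multisets of unfolding trees.
\end{theorem}

The proof is given in Appendix~\ref{app:graph}. Isomorphic $k$-NTs remain isomorphic when cut off at any depth. Hence, a model that pools isomorphism-invariant embeddings of the trees $T^x_{i,k}$, such as DAG-MLP, returns the same output for $G$ and $H$, whichever heights $i$ it uses.

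\section{Conclusion}
The height of a $k$-NT is governed by the largest distance from its root, and this explains both halves of the incomparability theorem. The height reveals a distance that the unfolding tree does not determine. When that distance is small, the tree ends before $1$-WL has finished refining. The second effect persists on graph level, so no fixed $k$ makes neighborhood trees at least as expressive as $1$-WL.

\appendix
\section{Proof of the Graph-Level Result}\label{app:graph}
A copy of $H$ can be obtained from $G$ by cutting out the cycle at many different positions. For each root, we choose a position at which the cuts are far from it.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
In each graph, the apex is the only vertex whose unfolding tree has a root with more than three children. The unfolding trees of the apexes differ by the proof of Theorem~\ref{thm:node}, so the multisets differ. The $k$-NTs of the apexes agree. It remains to show that every $x\in\{1,\dots,3s\}$ has isomorphic $k$-NTs in $G$ and $H$.

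\emph{Choosing the cuts.}
Put $r=k+2$, so that $s=2r+3$. Let $\ell(z)$ be the distance from $x$ to $z$ in $G$. It is $1$ for the apex and $\min\{2,|z-x|\}$ otherwise. Let
\[
c=\begin{cases}
2s & \text{if } x\leq s,\\
x & \text{if } s<x\leq 2s,\\
s+1 & \text{if } x>2s,
\end{cases}
\]
and consider the two \emph{windows} $\{c-2r-1,\dots,c-2\}$ and $\{c+2,\dots,c+2r+1\}$ of $2r$ vertices each. They lie within $\{3,\dots,3s-2\}$, and $\ell=2$ on both. This is clear for $c=x$. For $x\leq s$ their smallest vertex is $s+2$, and for $x>2s$ their largest vertex is $2s-1$.

Obtain $H_x$ from $G$ by deleting the middle edge of each window and continuing the left half of each window with the right half of the other. Apart from the apex, $H_x$ consists of the cycle $c-r-1,\dots,c+r+1$ on $s$ vertices and a path on $2s$ vertices. If $s<x\leq 2s$, then $x$ lies on the cycle in both $H_x$ and $H$. Otherwise it lies on the path in both, at the same distance from the nearer end. Hence, some isomorphism from $H_x$ to $H$ maps $x$ to $x$, and it suffices to compare $G$ with $H_x$. The neighbors of $x$ have not changed and all distances are at most $2$, so $\ell$ is also the distance from $x$ in $H_x$.

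\emph{Comparing the walks.}
Start at any $z\in\{1,\dots,3s\}$ and move right for $r$ steps, or until the path ends. We read the same sequence of values of $\ell$ in $G$ and in $H_x$: the two walks coincide until they cross the middle of a window, and from then on each stays in the right half of a window, where $\ell=2$. The same holds for moving left. Since $\mL$ and $\mR$ undo each other, a sequence of at most $r$ such moves from $z$ is possible in both graphs or in neither, and it ends at the same value of $\ell$.

In a walk from $x$, each maximal sequence of such moves starts at $x$ or at the vertex $z$ named by the preceding $\mD_z$. Therefore, the same words of length at most $r$ are walks from $x$ in $G$ and in $H_x$, and they end at the same distance from $x$. As $\ell\leq 2$, no walk longer than $r=k+2$ satisfies~\eqref{eq:walks}. The two $k$-NTs thus consist of the same words.
\end{proof}

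\end{document}
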